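# The Limits of Partial Information Release in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian strategic classification, agents hold a prior over the classifier they face, and the learner may publish any set of classifiers that contains the deployed one. Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2024) compute the most accurate release in cubic time when the prior is uniform over thresholds on a single test score.

We show that this tractability ends at the second feature. For a uniform prior over halfplanes and any norm cost, it is NP-hard to decide whether *some* release has accuracy 1 or *every* release has accuracy 0. This holds even if all classifiers in the prior agree with the deployed one outside an arbitrarily thin strip.

When the dimension is unbounded, the same gap is $\Sigma_2^p$-hard, even for agents who optimize only up to a constant error. For thresholds on one score, in contrast, a perfectly accurate release can be found in polynomial time whenever one exists, for arbitrary costs.

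## 1 Introduction

A lender that publishes its scoring rule tells unqualified applicants exactly how far to manipulate. A lender that hides the rule may lose qualified applicants who do not know what is expected of them. Cohen et al. (2024) study an intermediate option: the learner truthfully announces a *set* containing its classifier, and agents best respond to their prior conditioned on that set. Such a release can be much more accurate than either extreme.

To obtain this benefit, the learner must find the right set. Cohen et al. study this problem for thresholds on a real-valued score. They prove NP-hardness for arbitrary priors and give an $O(n^3)$ algorithm for a uniform prior over $n$ thresholds. Their reduction writes a subset sum instance into the prior weights, and its accuracy gap can be exponentially small. They also show that best responses to low-dimensional linear classifiers are easy to compute. One could therefore hope to optimize the release, at least approximately, for uniform priors over such classifiers. We show that no approximation is possible unless P = NP.

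**Summary of contributions:** All priors below are uniform.

- We show that in the plane, for every norm cost, it is NP-hard to distinguish optimal accuracy 1 from optimal accuracy 0 (Section 3). Hence no efficient algorithm secures any positive fraction of the gain of partial over full release.
- If we keep the score-based cost of Cohen et al., hardness holds for *every* fixed population that has atomless scores and a positive mass of unqualified agents able to game the classifier. The only change to their setting is that classifiers in the prior may be slightly tilted.
- In unbounded dimension, we prove $\Sigma_2^p$-hardness of the same gap, with agents' decisions settled by a constant utility margin (Section 4). Even an NP oracle, which suffices for Euclidean best responses, does not solve the learner's problem unless the polynomial hierarchy collapses.
- We finally show that for thresholds on one score, perfect accuracy can be decided efficiently under arbitrary, agent-dependent costs (Section 5).

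For the Euclidean cost, deciding whether a perfect release exists is thus in P for thresholds, NP-complete in every fixed dimension $d\ge2$, and $\Sigma_2^p$-complete in general.

**Related Work.** Hardt et al. (2016) study strategic classification with a known classifier, and Ghalme et al. (2021) compare revealing it with hiding it. Hardness results of Hardt et al. and Anagnostides et al. (2026) concern the choice of classifier, which is fixed here. To our knowledge, the subset sum reduction of Cohen et al. is the only earlier lower bound for the release problem.

Closest to that model, Hikri and Rosenfeld (2026) release sets of linear classifiers to agents who maximize worst-case utility. Aryal et al. (2026) prove NP-hardness of exact optimal release in dimension three for a different game, cheap talk with quadratic utilities. Wojtowicz (2024) shows that selecting persuasive facts is NP-complete. Public persuasion with explicitly listed actions has bicriteria approximations based on sampling (Cheng et al., 2015; Xu, 2020).

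Our planar reduction passes through geometric multicover (Chekuri et al., 2009), and its use of counts in several directions was suggested by discrete tomography (Gardner et al., 1999). Section 4 is in the tradition of hardness proofs for maximum feasible subsystem (Amaldi and Kann, 1995), and uses the standard encoding of SAT as not-all-equal SAT. Section 5 applies the known propagation algorithm for max-closed constraints (Jeavons and Cooper, 1995; Bezem et al., 2008).

## 2 Model

**The Game with Partial Information Release.** Agents $x\in\mathcal X$ are drawn from a distribution $D$, have labels $f(x)\in\{0,1\}$, and pay $c(x,z)$ to move to $z$. Their prior is uniform over a set $\mathcal H$ of $n$ distinct closed halfspaces with rational coefficients. The deployed classifier $h\in\mathcal H$ is fixed. A *release* is a set $H\subseteq\mathcal H$ containing $h$. It gives agent $x$ the utility
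$$u_x(z,H)=P_H(z)-c(x,z),\qquad P_H(z)=\frac{|\{h'\in H:h'(z)=1\}|}{|H|}.$$
The agent moves to a maximizer $\mathrm{BR}(x,H)$. Ties go to the lowest cost, and any remaining ties go against the learner. The learner seeks a release $H^\star$ maximizing
$$U(H)=\Pr_{x\sim D}[h(\mathrm{BR}(x,H))=f(x)].$$
The problem *Perfect Release* asks, given a finite list of labeled agents, whether $U(H^\star)=1$.

**Margins.** Our lower bounds do not depend on tie-breaking.

**Definition 2.1.** Let
$$\Delta(x,H)=\sup_{z:\,h(z)=1}u_x(z,H)-\sup_{z:\,h(z)=0}u_x(z,H).$$
The release $H$ *$\gamma$-admits* $x$ if $\Delta(x,H)\ge\gamma$, and *$\gamma$-deters* $x$ if $\Delta(x,H)\le-\gamma$.

In either case, all responses that are suboptimal by less than $\gamma$ receive the same label. For seminorm costs, $|\Delta(x,H)-\Delta(x',H)|\le2c(x,x')$. So a conclusion about $x$ extends, with margin $\gamma/2$, to all agents within distance $\gamma/4$.

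**Example 2.2 (Deterrence by Dilution).** On the line, let $h$ be the threshold at $0$, let $\mathcal H$ contain ten more thresholds in $[-0.11,-0.1]$, and let $c(x,z)=|z-x|$. If all eleven are released, the agent at $-1/2$ stops short of $h$: the last step gains $1/11$ and costs at least $1/10$. If at most nine are released, she passes $h$.

## 3 The Learner's Problem in the Plane

As in Example 2.2, we force a successful learner to release all but $k$ classifiers. Tilted classifiers then create many attractive destinations beyond $h$, and the $k$ omissions must spoil all of them.

### 3.1 The Setup: A Test Score and One More Feature

Let $\mathcal X=[-2,2]^2$ and $h(x)=f(x)=\mathbf 1[x_2\ge0]$.

**Definition 3.1 (Upright Costs).** A seminorm cost $c(x,z)=\|z-x\|$ is *upright* if $\|(0,1)\|=1$, $\|(a,b)\|\ge|b|$ for all $a,b$, and there is $\alpha>0$ such that $\|(a,1)\|\le1+|a|^{1+\alpha}$ for $|a|\le1$.

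Every $\ell_p$ norm with $1<p\le\infty$ is upright. So is the *score cost* $|z_2-x_2|$ of Cohen et al. (Remark 4.1). The $\ell_1$ norm becomes $\ell_\infty$ in the basis $(\frac12,-\frac12),(\frac12,\frac12)$.

In fact, every norm is upright in a suitable basis. By Alexandrov's theorem, the norm has a second-order Taylor expansion at some unit vector $e_2$. Taking $e_1$ to be a short vector in the kernel of the gradient at $e_2$ gives the definition with $\alpha=1$. Instances are written in this basis.

Let $\mathcal A_\epsilon$ be the set of agents $(x_1,-r)\in\mathcal X$ with $2\epsilon\le r\le1-2\epsilon$ and $x_1=0$. For $\ell_\infty$, we relax the last condition to $|x_1|\le r-2\epsilon$. For the score cost, we drop it.

### 3.2 Inapproximability for Uniform Priors

**Theorem 3.2.** *Fix an upright cost. Given a graph $G$ and $\epsilon\in(0,1/4]$, one can construct in time $\mathrm{poly}(|G|,1/\epsilon)$ a set $\mathcal H\ni h$ of $n$ halfplanes, each agreeing with $h$ on $\{z\in\mathcal X:|z_2|\ge\epsilon\}$, such that for $\gamma=1/(4n^2)$:*

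1. *If $G$ is 3-colorable, some release $\gamma$-deters every agent in $\mathcal A_\epsilon$.*
2. *From any release that fails to $\gamma$-admit some agent in $\mathcal A_\epsilon$, a 3-coloring of $G$ can be computed in polynomial time.*

We use two lemmas, proved in Appendix A. View a line as an affine function $\lambda(\xi)$. For a multiset $S$ of lines, define the *depth*
$$\operatorname{dep}_S(\xi,y)=|\{\lambda\in S:\lambda(\xi)\le y\}|.$$
Given lines $\mathcal V$, points $p_1,\dots,p_T$, integer demands $d_j\ge1$ and a budget $k$, a *cover* is a set $O\subseteq\mathcal V$ with $|O|\le k$ and $\operatorname{dep}_O(p_j)\ge d_j$ for all $j$.

**Lemma 3.3.** *From $G$ one can efficiently construct an instance with $|\mathcal V|=2k$ that has a cover if $G$ is 3-colorable, and in which any cover efficiently yields a 3-coloring. All coefficients and coordinates are polynomially bounded integers, and no point lies on a line. The points $p_1,p_2$ have demand $k$ and lie strictly on opposite sides of the vertical axis.*

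In particular, covers have exactly $k$ lines. An agent can move anywhere in the plane, so we next add lines that make only the points $p_j$ matter.

**Lemma 3.4.** *From this instance one can efficiently construct a multiset $\mathcal L$ of $N$ lines, containing a copy of $\mathcal V$, and points $p_j=(\xi_j,y_j)$ with $p_0=(0,0)$ and $y_1,\dots,y_T\ge3$. The number $N$ and all coefficients and coordinates are polynomially bounded. For every $O\subseteq\mathcal L$ with $|O|\le k$, writing $S=\mathcal L\setminus O$:*

*(a) If $O$ is a cover, then $\operatorname{dep}_S(\xi,y)\le\operatorname{dep}_S(p_0)+y-1$ for all $\xi$ and all $y\ge1$.*

*(b) Otherwise, some $j\ge1$ satisfies $\operatorname{dep}_S(p_j)\ge y_j+\max_\xi\operatorname{dep}_S(\xi,2)$.*

*Proof of Theorem 3.2.* Let the integer $W\ge N$ bound the absolute values of all coefficients and coordinates in Lemma 3.4. Decreasing $\epsilon$ only strengthens the theorem, so assume $1/\epsilon$ is an integer and at least $2(N+1)$. Set
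$$Q=\frac{4W^2}{\epsilon},\qquad \ell=(4Q)^{2+\lceil1/\alpha\rceil},\qquad \delta=\frac1{\ell-1/2},\qquad n=\ell+k.$$
These choices give $4\gamma\le\delta\le Q^{-2}(4Q)^{-1/\alpha}$ and
$$\frac1\ell+2\gamma\le\delta\le\frac1{\ell-1}-2\gamma,\qquad (W+1)\Big(\delta-\frac1n\Big)\le\frac\delta4.\tag{1}$$

**The classifiers.** Let $\phi(\xi,y)=(\delta Q\xi/W,\ \delta(y-1))$, so that $h$ corresponds to $y\ge1$. The set $\mathcal H$ consists of

- the deployed classifier $h$;
- the halfplane $\phi(\{y\ge\lambda(\xi)\})$ for each $\lambda\in\mathcal L$, which we identify with $\lambda$;
- $F=\ell-1-(N-k)$ copies of the *floor* $\{z_2\ge-\delta\}$.

To make these $n$ classifiers distinct, greedily lower each boundary other than that of $h$ by an amount in $\{0,\gamma/n,\dots,\gamma\}$. Each boundary has slope at most $\epsilon/4$ and intercept at most $\delta(W+2)<\epsilon/2$ in absolute value. Within $\mathcal X$, it therefore lies in the strip $|z_2|<\epsilon$. Moving up never loses a classifier.

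**The costs.** Let $q_j=\phi(p_j)$, and fix $x=(x_1,-r)\in\mathcal A_\epsilon$. Every $z$ satisfies $c(x,z)\ge r+z_2$. We claim that
$$c(x,q_0)=r-\delta,\qquad c(x,q_j)\le r+\delta(y_j-1)+\delta/4\quad(j\ge1).\tag{2}$$
The first coordinate of $q_j$ is at most $\delta Q\le\epsilon$ in absolute value. For the score cost and $\ell_\infty$, the cost in (2) is thus just the vertical distance. Otherwise $x_1=0$, which settles $q_0$. For $j\ge1$, put $R=r+\delta(y_j-1)\ge1/Q$. Then $\delta Q/R\le(4Q)^{-1/\alpha}$, so
$$c(x,q_j)\le R+\delta Q\,(\delta Q/R)^\alpha\le R+\delta/4.$$

**Part 1.** Let $O$ be a cover and $S=\mathcal L\setminus O$. Release $H=\mathcal H\setminus O$, which has size $\ell$. The point $q_0$ is rejected by $h$ and passes at least $F+\operatorname{dep}_S(p_0)$ classifiers.

Consider $z=\phi(\xi,y)$ with $y\ge1$. By Lemma 3.4(a), it passes at most
$$F+1+\operatorname{dep}_S(\xi,y+\gamma/\delta)\le F+\operatorname{dep}_S(p_0)+y+\gamma/\delta$$
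classifiers. It costs at least $\delta y$ more than $q_0$. By (1),
$$u_x(z,H)-u_x(q_0,H)\le-y\Big(\delta-\frac1\ell\Big)+\frac{\gamma}{\delta\ell}\le-\gamma.$$

**Part 2.** By Lemma 3.3, it suffices to show that $H$ $\gamma$-admits $x$ whenever $O=\mathcal L\setminus H$ is not a cover. Let $F_H$ be the number of floor classifiers in $H$. For each $z$ with $z_2<0$, we exhibit an accepted point that is better by at least $\gamma$.

- **Case 1: $z_2<-\epsilon$.** Here $u_x(z,H)\le0$. The point $(x_1,\epsilon)$ has utility $1-r-\epsilon\ge\epsilon$.
- **Case 2: $-\epsilon\le z_2<-\delta-\gamma$.** Moving to $(z_1,0)$ adds at most $\epsilon$ to the cost and gains $h$ and the released floor. The gain is at least $\frac{F_H+1}{F_H+1+N}\ge\frac1{N+1}\ge2\epsilon$.
- **Case 3: $z_2\ge-\delta-\gamma$ and $|H|<\ell$.** Moving to $(z_1,0)$ adds at most $\delta+\gamma$ to the cost and gains at least $\frac1{\ell-1}\ge\delta+2\gamma$.
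- **Case 4: $z_2\ge-\delta-\gamma$ and $|H|\ge\ell$.** Now $|O|\le k$. Let $S=\mathcal L\setminus O$ and take $j$ from Lemma 3.4(b). The point $z$ passes at most $F_H+\max_\xi\operatorname{dep}_S(\xi,2)$ classifiers. Counting $h$, the point $q_j$ passes at least $y_j+1$ more. By (1) and (2),
$$u_x(q_j,H)-u_x(z,H)\ge\frac{y_j+1}{n}-\delta y_j-\frac\delta4-\gamma\ge\frac\delta2-\gamma\ge\gamma.\qquad\blacksquare$$

**Corollary 3.5.** *Fix an upright cost and a distribution $D$ with $\Pr[x_2\in\{-1,0\}]=0$ and $q=\Pr[-1<x_2<0]>0$, so that full release has accuracy $1-q$. Suppose one of the following holds:*

- *the cost is the score cost;*
- *the cost is $\ell_\infty$, and $|x_1|<|x_2|$ almost surely;*
- *$x_1=0$ almost surely.*

*Then for every fixed $\eta\in(0,q/2)$, it is NP-hard to distinguish $U(H^\star)\ge1-\eta$ from $U(H^\star)\le1-q+\eta$. If $D$ has finite support, this also holds for $\eta=0$.*

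*Proof of Corollary 3.5.* Under every release, agents with $x_2\ge\epsilon$ are accepted and agents with $x_2<-1$ are rejected. Both outcomes are correct. As $\epsilon\to0$, the mass outside these two sets and $\mathcal A_\epsilon$ tends to zero. For finite support it is eventually zero. Apply Theorem 3.2 with a small enough constant $\epsilon$. ∎

A single agent at $(0,-1/2)$ gives the gap of 1 versus 0. The same gap holds for the false positive rate, the alternative objective in Section 4.5 of Cohen et al.

**Remark 3.6.** In fixed dimension, the margin in a hardness result of this kind must tend to zero. By the Vapnik–Chervonenkis theorem, every release contains a release of size $O_{d,\gamma}(1)$ whose acceptance probabilities differ by at most $\gamma/3$ everywhere. For constant $d$ and $\gamma$, these can be enumerated. This is the usual sampling argument (Cheng et al., 2015; Xu, 2020).

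## 4 The Learner's Problem in High Dimensions

We now let $\mathcal X=\mathbb R^d$, with $d$ part of the input. The margin becomes constant and the problem moves up a level in the polynomial hierarchy.

**Theorem 4.1.** *There is a constant $\gamma>0$ such that, for every $\ell_p$ cost with $1\le p\le\infty$, it is $\Sigma_2^p$-hard to distinguish whether some release $\gamma$-deters the agent at the origin or every release $\gamma$-admits her.*

For any population of negatives within distance $\gamma/4$ of the origin, the optimal accuracy is 1 in the first case and 0 in the second.

*Proof of Theorem 4.1.* We use the following theorem of Haviv et al. (2007), which builds on work of Ko and Lin. For some rational $\epsilon_0\in(0,1)$, given a 3-CNF formula with $m$ clauses over *outer* and *inner* variables, it is $\Sigma_2^p$-hard to distinguish:

- **Case 1.** There is an outer assignment under which every inner assignment violates at least $\epsilon_0m$ clauses.
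- **Case 2.** Every outer assignment extends to a satisfying assignment.

By repeating the formula, assume $m\ge2/\epsilon_0$. Define
$$K=\Big\lceil\frac{25}{\epsilon_0}\Big\rceil,\qquad \mu=\frac1{2K},\qquad 5\gamma=\frac{1+\epsilon_0/8}{2K+6}-\mu>0.$$

**The classifiers.** We use real variables $s$ and $b_0$, a variable $a_i$ for each outer variable, and a variable $b_i$ for each inner variable. For a literal $l$, let $a_l$ or $b_l$ denote the corresponding variable, negated if $l$ is negative. Let clause $j$ have outer literals $O_j$ and inner literals $I_j$, and put $\theta_j=j/(4m)$. Clause $j$ contributes one classifier for each inequality below.

- *Guards:* for each $l\in O_j$, the inequality $1+a_l\le\theta_js$.
- *Two tests:*
$$\pm\Big(b_0+\sum_{l\in I_j}b_l\Big)\le(|I_j|-1+\theta_j)s+\sum_{l\in O_j}(1+a_l).$$
- *Chains:* for $b=b_0$ and for each $b=b_l$ with $l\in I_j$, the $2K$ *links*
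$$v_0\le v_1\le\dots\le v_{2K}.$$
Here $v_0=s$, $v_K=b$, $v_{2K}=-s$, and the other $v_t$ are fresh variables.

The fresh variables and the numbers $\theta_j$ make all classifiers distinct. The number $R$ of chains satisfies $m\le R\le4m$.

Let $d$ be the total number of variables. The first feature is $z_1=(\mu+3\gamma)(1-s)$. The other features are the remaining variables multiplied by $\gamma/d$. Then $c(0,z)\ge|z_1|$ always, and $c(0,z)\le|z_1|+\gamma$ when the remaining variables lie in $[-1,1]$.

Finally, add the deployed classifier $h(z)=\mathbf 1[z_1\le\mu+2\gamma]$. Accepted points have $s>0$, and rejected points have $s<1$.

**Case 1.** Let $\sigma$ be the promised outer assignment. Release everything except the guards of literals that are true under $\sigma$. Then
$$|H|\le2KR+5m+1\le(2K+6)R.$$
Define $z^\star$ by setting $a_l=1$ for true outer literals, and setting $s$ and all $b$ and $v$ variables to zero. It passes every released classifier except $h$, at cost at most $\mu+4\gamma$.

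Now let $z$ be accepted, so $s>0$. Every chain has a failed link, since $s>-s$. If a chain has only one, then one of its halves is intact, so $|b|\ge s$. Declare inner variable $i$ true when $b_ib_0<0$, and consider a clause $j$ violated by this assignment together with $\sigma$. All its guards were released.

Suppose $z$ fails just one link in each chain of clause $j$ and passes its guards. Then $b_0$ and the $b_l$ for $l\in I_j$ have a common sign and absolute value at least $s$. One test therefore has left side at least $(|I_j|+1)s$ and right side at most $(|I_j|-1+4\theta_j)s\le|I_j|s$, and so it fails.

Thus each violated clause causes an additional failure, and $z$ fails at least $R+\epsilon_0m$ released classifiers. Since $\epsilon_0m-1\ge\epsilon_0R/8$,
$$P_H(z^\star)-P_H(z)\ge\frac{1+\epsilon_0/8}{2K+6}=\mu+5\gamma.$$
Hence $z^\star$ is better than $z$ by at least $\gamma$.

**Case 2.** Fix any release $H$ and any rejected point $z$. It cannot pass guards of two complementary literals, because adding them would give $2\le(\theta_j+\theta_{j'})s$ with $s<1$. Choose an outer assignment that falsifies every literal with a guard passed by $z$. Extend it to a satisfying assignment.

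We define a random point $z'$ with $s=1$. Set $a_l=1$ for true outer literals. Draw a uniform sign $\omega$, and set $b_0=-\omega$ and $b_l=\omega$ for true inner literals. In each chain, let the values drop from $1$ to $-1$ at a single link. Choose that link uniformly from the second half if $b=1$, and from the first half if $b=-1$.

The point $z'$ passes $h$ and every guard that $z$ passes. It also passes every test:

- If the clause has a true inner literal, the left side is at most $|I_j|-1$.
- Otherwise the left side is at most $|I_j|+1$, and a true outer literal adds $2$ to the right side.

Each $b$ is a uniform sign, so each link fails with probability exactly $\mu$. Therefore $\mathbb E[P_H(z')]\ge P_H(z)-\mu$, whichever classifiers were released. Since $c(0,z')\le\gamma$ and $c(0,z)\ge\mu+2\gamma$, some outcome of $z'$ is better than $z$ by at least $\gamma$. ∎

**Remark 4.2.** Here the agent starts as a false positive. If nobody may start accepted, we still obtain a gap of 1 versus $1/2$. Replace $h$ by $\mathbf 1[z_1\ge\mu+2\gamma]$, label the origin positive, and assume $m\ge8/\gamma$. The proof now gives $\Delta(0,H)\ge\gamma$ for the release of Case 1, and $\Delta(0,H)\le1/|H|-\gamma$ for all releases in Case 2.

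Add a negative agent $x^-$ of equal mass with first feature $\mu+7\gamma/4$. Give her remaining features $(t,t^2,\dots)$, with $t$ so large that all other boundaries are at distance more than 2. Then $\Delta(x^-,H)=1/|H|-\gamma/4$. In Case 1, both agents are correct with margin $\gamma/8$. In Case 2, $x^-$ is misclassified if $|H|\le2/\gamma$, and the origin is misclassified otherwise.

Both lower bounds are tight in the following sense. The proof is in Appendix B.

**Corollary 4.3.** *For halfspaces in $\mathbb R^d$ and the Euclidean cost, Perfect Release is NP-complete for every fixed $d\ge2$, and $\Sigma_2^p$-complete when $d$ is part of the input.*

## 5 An Efficient Algorithm for One Score and Arbitrary Costs

We finish by showing that no choice of costs produces these gaps on a single score. Let the classifiers be $\mathbf 1[x\ge t_j]$ for $t_1<\dots<t_n$, with $h$ at $t_k$. *Cell* $j\in\{0,\dots,n\}$ consists of the points passing exactly $j$ thresholds.

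Each agent $x$ is described by her least cost $c_x(j)\in\mathbb Q\cup\{\infty\}$ of reaching each cell. Cells that she never uses may be given cost $\infty$. For the distance cost, this applies to the cells on her left.

**Theorem 5.1.** *Given these costs for a finite list of labeled agents, one can find a release with $U(H)=1$, or report that none exists, in polynomial time.*

*Proof of Theorem 5.1.* We try each size $\ell\le n$. Describe a release by the number $A_j$ of released thresholds among the first $j$. Releases of size $\ell$ correspond to the vectors $A\in\{0,\dots,\ell\}^{n+1}$ with $A_n=\ell$ and
$$A_0\le0,\qquad A_{j-1}\le A_j,\qquad A_j\le A_{j-1}+1,\qquad A_{k-1}\le A_k-1.\tag{3}$$

Agent $x$ values cell $j$ at $A_j/\ell-c_x(j)$. Among her cells of finite cost, she prefers a correctly labeled cell $j$ to an incorrectly labeled cell $i$ exactly when $A_i-A_j\le\kappa_{xij}$. Here $\kappa_{xij}$ is the largest integer at most $\ell(c_x(i)-c_x(j))$ if ties favor $j$, and the largest integer strictly below this value otherwise. So the release is perfect exactly when
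$$A_i\le\max_{j\text{ correct for }x}(A_j+\kappa_{xij})\quad\text{for all }x\text{ and all incorrect }i.\tag{4}$$
An empty maximum is $-\infty$.

Start with $A=(\ell,\dots,\ell)$. While a constraint in (3) or (4) is violated, decrease the variable on its left by one. All right sides are nondecreasing in $A$, so every solution remains coordinatewise at most the current vector. Hence there is no solution if an entry becomes negative or $A_n$ drops below $\ell$. Otherwise the process reaches a solution within $(n+1)\ell$ steps. ∎

## Conclusion

Efficient optimal release under uniform priors depends on the classifiers being nested. Slightly tilted classifiers already make the entire benefit of partial release NP-hard to obtain, and in high dimensions the learner's problem is harder than NP unless the hierarchy collapses.

For the Euclidean cost in the plane, our hard populations lie on or near a line. We leave open the approximability for a fixed bounded density in that case. We also leave open the complexity of maximizing accuracy on one score, with differing costs, when no perfect release exists.

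## References

- E. Amaldi, V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science* 147, 1995.
- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- N. Aryal, A. Termehchy, A. Vakilian, M. Winslett. Learning with conflicts of interest. arXiv:2605.15504, 2026.
- M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell. The max-atom problem and its relevance. *LPAR*, 2008.
- C. Chekuri, K. Clarkson, S. Har-Peled. On the set multi-cover problem in geometric settings. arXiv:0909.0537, 2009.
- Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, S.-H. Teng. Mixture selection, mechanism design, and signaling. *FOCS*, 2015.
- L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian, J. Ziani. Bayesian strategic classification. arXiv:2402.08758, 2024.
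- R. Gardner, P. Gritzmann, D. Prangenberg. On the computational complexity of reconstructing lattice sets from their X-rays. *Discrete Mathematics* 202, 1999.
- G. Ghalme, V. Nair, I. Eilat, I. Talgam-Cohen, N. Rosenfeld. Strategic classification in the dark. *ICML*, 2021.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- I. Haviv, O. Regev, A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing* 3, 2007.
- I. Hikri, N. Rosenfeld. Ambiguous strategic classification. arXiv:2606.10137, 2026.
- P. Jeavons, M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence* 79, 1995.
- M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20, 1980.
- Z. Wojtowicz. When and why is persuasion hard? A computational complexity result. arXiv:2408.07923, 2024.
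- H. Xu. On the tractability of public persuasion with no externalities. *SODA*, 2020.

## Appendix A: Missing Proofs of Section 3

*Proof of Lemma 3.3.* Let $G$ have vertices $1,\dots,\nu$, with $\nu\ge2$. Put $X=\nu^2$, $Z=2X+4$ and $k=3\nu$. For each vertex $u$ and color $g\in\{1,2,3\}$, define a *base line* and a *pair* of lines:
$$B_{u,g}(\xi)=(gX+u)\xi-u^2,\qquad \lambda^\pm_{u,g}(\xi)=Z\,B_{u,g}(\xi)\pm(\xi-1).$$
Let $\mathcal V$ consist of these $k$ pairs. Every point below has an integer abscissa $\xi\in[-X,X]\setminus\{1\}$. At such an abscissa, the base lines take integer values and $1\le|\xi-1|<Z/2$.

**Order points.** For each base line $B$ and each $\xi\in\{-X,X\}$, add the point $(\xi,ZB(\xi)+Z/2)$. It lies above the pairs with base value at most $B(\xi)$ and below all other pairs. Its demand is the number of pairs below it. The highest points on the two sides are $p_1$ and $p_2$.

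The base slopes are distinct integers, and the intercepts differ by less than $X$. So the base lines are ordered by slope at $X$, and in reverse at $-X$. The demands say that, for every $i$, at least $i$ lines are chosen from the first $i$ pairs and at least $k-i$ from the rest. With budget $k$, this is equivalent to choosing exactly one line per pair.

**Vertex and edge points.** For an integer $t$, consider the point $(\xi,Zt)$ with demand $1+|\{B:B(\xi)<t\}|$. When one line per pair is chosen, this demand is met exactly when the lower line is chosen from some pair with $B(\xi)=t$. We add two kinds of such points.

- For each vertex $u$, take $\xi=0$ and $t=-u^2$. Only the three base lines of $u$ have this value. The demand says that some $\lambda^+_{u,g}$ is chosen.
- For each edge $uv$ and color $g$, take $\xi=u+v$ and $t=gX(u+v)+uv$. Then
$$B_{w,g'}(\xi)-t=(g'-g)X(u+v)-(w-u)(w-v).$$
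Since $|(w-u)(w-v)|<X$, this vanishes exactly when $g'=g$ and $w\in\{u,v\}$. The demand says that $\lambda^-_{u,g}$ or $\lambda^-_{v,g}$ is chosen.

Interpret choosing $\lambda^+_{u,g}$ as giving color $g$ to $u$. Covers are then exactly the assignments of nonempty color sets to vertices in which adjacent vertices receive disjoint sets. ∎

*Proof of Lemma 3.4.* Let $m=|\mathcal V|=2k$. Stretch the instance vertically by a factor $m+3$. Translate it upward by an integer so that $y_j\ge3$ for all $j\ge1$ and $\lambda(0)\ge m+3$ for all $\lambda\in\mathcal V$. Add $p_0=(0,0)$. Each line is now at vertical distance at least $m+3$ from each point.

Let $A\ge1$ bound the absolute slopes, put $\tau=1/(2AT)$, and move $p_j$ right by $j\tau$. The abscissae become pairwise at least $\tau$ apart, and $0$ remains between $\xi_1$ and $\xi_2$. A line changes by at most 1 over a horizontal distance of $(T+1)\tau$. So covers are unchanged, and
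$$\lambda(\xi)\ge y_j+m+2\quad\text{whenever }\lambda\in\mathcal V\text{ passes above }p_j\text{ and }|\xi-\xi_j|\le\tau.\tag{5}$$

**The walls.** Set $M_0=2m$ and, for $j\ge1$,
$$M_j=2m+d_j+y_j-1-\operatorname{dep}_{\mathcal V}(p_j)\ge y_j.$$
Let $M=\sum_{j\ge0}M_j$, $N=m+2M$ and $s=3(N+1)/\tau$. Form $\mathcal L$ by adding to $\mathcal V$, for each $j\ge0$, exactly $M_j$ copies of each of the two *walls* $y_j\pm s(\xi-\xi_j)$. Let $C_j$ be the cone of points on or above both walls of $p_j$.

A point $p=(\xi,y)\in C_j$ with $y\le N+1$ has $|\xi-\xi_j|\le\tau/3$. For $i\ne j$, it follows that
$$s|\xi-\xi_i|\ge2(N+1)>|y-y_i|.$$
So $p$ lies above exactly one of the two walls of $p_i$, namely the one that passes below $p_j$. With (5), this gives, for all such $p$,
$$\operatorname{dep}_S(p)\le\operatorname{dep}_S(p_j)+m\cdot\mathbf 1[y\ge y_j+m+2].\tag{6}$$
It also gives $\operatorname{dep}_{\mathcal L}(p_j)=M+M_j+\operatorname{dep}_{\mathcal V}(p_j)$. Hence, for $j\ge1$,
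$$\operatorname{dep}_S(p_j)-\operatorname{dep}_S(p_0)=y_j-1+d_j-\operatorname{dep}_O(p_j)+\operatorname{dep}_O(p_0).\tag{7}$$
Finally, a point $p$ in no cone satisfies
$$\operatorname{dep}_S(p)\le M+m\le M+2m-k\le\operatorname{dep}_S(p_0).\tag{8}$$

**Part (a).** A cover has $\operatorname{dep}_O(p_0)=0$. By (7), every $j\ge0$ satisfies
$$\operatorname{dep}_S(p_j)\le\operatorname{dep}_S(p_0)+\max(y_j-1,0).$$
For points in a cone with $1\le y\le N+1$, the claim now follows from (6). For points in no cone, it follows from (8). For $y>N+1$, it holds because every depth is at most $N$.

**Part (b).** A point of height 2 lies in $C_0$ or in no cone. By (6) and (8), its depth is at most $\operatorname{dep}_S(p_0)$. Suppose no $j$ satisfies the conclusion. Then (7) and integrality give
$$\operatorname{dep}_O(p_j)\ge d_j+\operatorname{dep}_O(p_0)\quad\text{for all }j\ge1.$$
Since $d_1=d_2=k\ge|O|$, every line of $O$ passes on or below both $p_1$ and $p_2$, and strictly above $p_0$.

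No wall does this. The points $p_j$ on or above a wall of $p_i$ are either those with $\xi_j\le\xi_i$ or those with $\xi_j\ge\xi_i$, and $\xi_0$ lies between $\xi_1$ and $\xi_2$. Thus $O\subseteq\mathcal V$, and $O$ meets every demand. It is therefore a cover, a contradiction. ∎

## Appendix B: Missing Proofs of Section 4

*Proof of Corollary 4.3.* Hardness follows from Theorems 3.2 and 4.1. In the first, the agent at $(0,-1/2)$ has negative utility outside $[-2,2]^2$. The construction therefore works on $\mathbb R^2$, and on $\mathbb R^d$ after adding coordinates that all classifiers ignore.

For membership, let $z_{x,T}$ be the projection of $x$ onto the intersection of the halfspaces in $T\subseteq H$, when that intersection is nonempty. This point is rational and computable in polynomial time (Kozlov et al., 1980). If $T$ is the set of released classifiers accepting $z$, then $z_{x,T}$ is strictly better than $z$ unless the two are equal. So all best responses are such projections.

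A release is therefore perfect exactly when every agent has a correctly labeled projection $z_{x,T}$ that she strictly prefers to every incorrectly labeled projection $z_{x,T'}$. Preference is by utility and then by lower cost. Each comparison involves two square roots and can be decided exactly by squaring.

Guessing $H$ and one set $T$ per agent, and then quantifying universally over $x$ and $T'$, places the problem in $\Sigma_2^p$. By the optimality conditions for projection and Carathéodory's theorem, sets of size at most $d$ suffice. For fixed $d$ these can be enumerated, which places the problem in NP. ∎
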